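\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\real{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\mA{\mathcal{A}}
\def\mN{\mathcal{N}}
\def\mP{\mathcal{P}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\per}{per}

\title{Matroid Conformal Prediction:\\
All Exact Monotone Localizations, and the Price of Local Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
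We determine every way to let a conformal threshold depend on the test feature while keeping three properties of split conformal prediction: coverage is exact for all continuous distributions, larger calibration scores never shorten the interval, and the origin and unit of the score do not matter. The deterministic rules with these properties are precisely the greedy algorithms of matroids on the $n+1$ features. Randomized rank-based rules correspond to polymatroids. It follows that a deterministic rule of this kind that uses only nearby scores must split the sample into bins. The classification leads to a max-flow rule that controls miscoverage on every region of the feature space, up to enlarging the region by $h$, and that is optimal in finite samples among all procedures with this guarantee. Existing theory charges localization a conditional coverage error of $m^{-1/2}$, where $m=nh^p$ is the local sample size in dimension $p$. For feature densities bounded above and below on a cube, we show that the true price, apart from the parametric term $n^{-1/2}$, is $\Theta(1/m)$ for $p=1$, $\exp\{-\Theta(m^{2/3})\}$ for $p=2$, and $\exp\{-\Theta(m)\}$ for $p\ge3$.
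\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n+1$, be independent draws from an unknown distribution, and suppose that the last response is hidden. Split conformal prediction (CP) starts from a score function $V$ fitted on separate data, computes $V_i=V(Z_i)$, and reports the prediction interval (PI)
\begin{equation}\label{eq:PI}
C(X_{n+1})=\{y:V(X_{n+1},y)\le T\}.
\end{equation}
When $\alpha(n+1)$ is an integer, $T$ is the $\alpha(n+1)$-th smallest of $V_1,\ldots,V_n$. In the absence of ties,
\begin{equation}\label{eq:exact}
\bP\{Y_{n+1}\in C(X_{n+1})\}=\alpha
\end{equation}
whatever the distribution is \citep{vovk05,lei18}.

The threshold of CP ignores $X_{n+1}$, so coverage can be far from $\alpha$ in parts of the feature space. No informative method guarantees coverage at every feature value \citep{vovk12,lei14,barber21}, but one can come closer. One approach is to improve the score \citep{lei18,romano19}. \citet{guan23} asked instead how the inference itself can give the test feature a special role, and proposed localized conformal prediction (LCP). There $T$ is a weighted quantile, with weights from a localizer $H$ centered at $X_{n+1}$, and the quantile level is recalibrated on the whole sample. Guan showed that the recalibration cannot be omitted. Other methods bin the features \citep{vovk12,lei14}, center the localizer at a random point \citep[RLCP;][]{hore25}, or fit a quantile regression that includes the test point \citep{gibbs25}.

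This leaves two basic questions. First, what are all the possibilities? Universality theorems say that a valid symmetric method is a full conformal method for some score \citep{vovk05,tibshirani26}, but they do not describe the thresholds that can arise. Nor do they explain why local methods seem to need bins, randomization or a global correction. Second, what does localization cost? \citet{guan23} observed in experiments that little is lost relative to CP. Yet the available bounds for LCP and RLCP contain a term $m^{-1/2}$, where $m=nh^p$ is the local sample size at bandwidth $h$ in dimension $p$ \citep{min26}. This term remains even when the score is already conditionally valid \citep{conrad26}.

We answer the first question for monotone rules, in which a larger calibration score never lowers $T$, and the second for arbitrary procedures. The main idea is to treat each of the $n+1$ points in turn as the test point and to study the set of points that are missed. Exact coverage fixes the size of this set. Monotonicity and equivariance then force it to be the maximum-weight basis of a matroid. We call the resulting framework matroid conformal prediction (MCP). Its rank function should be small on regions of the feature space, which gives local coverage, and large on random sets, which gives accuracy. For a natural local guarantee there is a single best rank function, and it is the value of a maximum flow.

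As an illustration, let $X$ be uniform on $[0,1]^3$ and let the score be independent of $X$. CP is then ideal, with conditional coverage error of order $n^{-1/2}$. An analyst who does not know this asks for a distribution-free local guarantee at a fine resolution, with $m$ a large multiple of $\log n$. RLCP provides it, and the error rises to order $(\log n)^{-1/2}$. Flow MCP provides the same guarantee, and the error stays of order $n^{-1/2}$.

Several ideas come from other fields. Without features, the role of order statistics in distribution-free tolerance limits was identified by \citet{robbins44}. A leave-one-out threshold rule is formally a truthful auction of identical items. Our classification uses the integrability principle of \citet{saks05}, and is related to the characterization of single-item auctions by \citet{mishra14} and to the link between gross substitutes and matroids \citep{fujishige03}. Its randomized version parallels the conservation laws of \citet{shanthikumar92} for priority queues. The special role of dimension two is familiar from minimax matching \citep{leighton89,shor91}, and in that dimension we rely on a theorem of \citet{ding23}.

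Our contributions are these.
\begin{itemize}
\item We classify the exact monotone rules. They are given by matroids, valuated matroids or polymatroids, according to the invariance required (Theorems \ref{thm:det} and \ref{thm:rand}). Deterministic rules of this kind cannot use sliding windows (Corollary \ref{cor:bins}).
\item We construct flow MCP and prove its finite-sample optimality among all locally valid procedures, monotone or not (Theorem \ref{thm:flow}).
\item We determine the price of local validity in every dimension (Theorem \ref{thm:price}), and obtain asymptotic conditional coverage without smoothness assumptions (Theorem \ref{thm:consistent}).
\end{itemize}
The proofs are in Appendix \ref{app:proofs}.

\section{MCP: A classification of localized rules}

\subsection{Notations}

Put $N=n+1$, $[N]=\{1,\ldots,N\}$ and $\eps=1-\alpha\in(0,1)$. For $v\in\real^N$ and $S\subseteq[N]$, write $v(S)=\sum_{i\in S}v_i$. The features lie in a separable metric space with metric $d$. Let $\mP$ be the set of all laws of a pair $(X,V)$ in which $V$ is real and has a continuous distribution given $X$. Unless we say otherwise, the pairs $(X_i,V_i)$ are i.i.d.\ from a law in $\mP$. The training set is regarded as fixed, and the score and the metric may depend on it.

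A \emph{rule} is a measurable threshold $T\in[-\infty,\infty]$ to be used in \eqref{eq:PI}. It is a function of the test feature, of the unordered calibration pairs $(X_i,V_i)$, $i\le n$, and of an independent $U\sim\operatorname{Unif}(0,1)$. It is \emph{deterministic} if it does not use $U$. Given features $x=(x_1,\ldots,x_N)$ and scores $v\in\real^N$, let $t_i(v)$ be the threshold obtained when $i$ is the test point and the others are calibration points. It does not depend on $v_i$. Let $g_i(v)=\bP_U\{v_i>t_i(v)\}$ be the probability that $i$ is \emph{missed}. A rule is
\begin{itemize}
\item \emph{exact} if $\bP(V_N\le T)=\alpha$ for every law in $\mP$;
\item \emph{monotone} if $T$ is non-decreasing in each calibration score;
\item \emph{shift equivariant} if adding a constant to all scores adds it to $T$;
\item \emph{scale equivariant} if multiplying all scores by a positive constant multiplies $T$ by it;
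\item \emph{rank-based} if, for distinct scores, each $g_i$ depends on $v$ only through its ordering.
\end{itemize}
None of these properties restricts how a rule may use the features.

For a set function $r$ and $i\notin S$, write $r(i\mid S)=r(S\cup\{i\})-r(S)$. We call $r$ a \emph{polymatroid} on $[N]$ if $r(\emptyset)=0$ and the increments $r(i\mid S)$ lie in $[0,1]$ and are non-increasing in $S$. Its \emph{rank} is $r([N])$. A \emph{matroid} is an integer-valued polymatroid, and its \emph{bases} are the sets $B$ with $|B|=r(B)=r([N])$.

A \emph{valuated matroid} of rank $k$ is a function $\omega\not\equiv-\infty$ from the $k$-subsets of $[N]$ to $[-\infty,\infty)$ such that, for every $v\in\real^N$, the maximizers of $\omega(B)+v(B)$ are the bases of a matroid. This is equivalent to the definition of \citet{dress92}; see \citet[Chapter 6]{murota03}. A supremum over the empty set is $-\infty$.

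\subsection{MCP and exact marginal coverage}

\begin{theorem}\label{thm:det}
Consider a deterministic rule.
\begin{itemize}
\item[(i)] It is exact, monotone and shift equivariant if and only if $k=\eps N$ is an integer and, for every $x$, there is a valuated matroid $\omega=\omega_x$ of rank $k$ such that, for all $i$ and $v$,
\begin{equation}\label{eq:valuated}
t_i(v)=\max_{B\not\ni i}\{\omega(B)+v(B)\}-\max_{B\ni i}\{\omega(B)+v(B\setminus\{i\})\}.
\end{equation}
\item[(ii)] It is exact, monotone, and shift and scale equivariant if and only if, for every $x$, there is a matroid $r=r_x$ of rank $\eps N$ such that, for all $i$ and $v$,
\begin{equation}\label{eq:matroid}
t_i(v)=\sup\big\{t:\ r\big(i\mid\{j\ne i:v_j\ge t\}\big)=0\big\}.
\end{equation}
\end{itemize}
\end{theorem}

In words, \eqref{eq:matroid} reads the calibration scores from the largest down, stops when the points read so far span the test point, and reports the last score read. For distinct scores, the missed points form the maximum-weight basis. A finite threshold is always one of the calibration scores and the rule is always rank-based, although neither property was assumed.

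The theorem explains why bins keep appearing. For fixed $x$, say that $j$ \emph{influences} $i$ if $j=i$ or if the function $t_i$ depends on $v_j$.

\begin{corollary}[No sliding windows]\label{cor:bins}
For a deterministic rule that is exact, monotone and shift equivariant, influence is an equivalence relation. In particular, suppose that no point is influenced by a point at distance $h$ or more. Then the sample splits into groups of diameter less than $h$, determined by the features, and each threshold uses only the scores in its own group.
\end{corollary}

With randomization, the rank function need not be integer-valued.

\begin{theorem}\label{thm:rand}
If a rule is exact, monotone and rank-based, then for every $x$ there is a polymatroid $r=r_x$ of rank $\eps N$ such that, for distinct scores,
\begin{equation}\label{eq:greedy}
g_i(v)=r\big(i\mid\{j:v_j>v_i\}\big).
\end{equation}
Conversely, let $x\mapsto r_x$ be a measurable choice of polymatroids of rank $\eps N$ that commutes with relabeling the points. Then
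\begin{equation}\label{eq:MCP}
T=\sup\big\{t:\ r\big(N\mid\{j\le n:V_j\ge t\}\big)\le U\big\}
\end{equation}
is exact, monotone and rank-based, and satisfies \eqref{eq:greedy}.
\end{theorem}

We call \eqref{eq:MCP} the MCP rule with rank function $r$.

\begin{remark}\label{rem:examples}
Smoothed CP has $r(S)=\min\{|S|,\eps N\}$. Smoothed CP within bins $I_1,I_2,\ldots$ has $r(S)=\sum_l\min\{|S\cap I_l|,\eps|I_l|\}$. Smoothed RLCP, whose center is drawn from a density $H(x_i,\cdot)$ when $i$ is the test point, has
\[
r(S)=\int\min\Big\{\sum_{i\in S}H(x_i,z),\ \eps\sum_{j=1}^NH(x_j,z)\Big\}\,dz.
\]
For a deterministic rule without bins, choose $k$ anchors from the unordered features. Let $r(S)$ be the largest number of points of $S$ that can be matched to distinct anchors at distance less than $h$. This is a transversal matroid of rank $k$.

Changing the score from $V$ to $V-b(X)$ adds $-\sum_{i\in B}b(x_i)$ to $\omega(B)$. After taking logarithms, this includes the locally weighted score of \citet{lei18}. Thus \eqref{eq:valuated} contains both the adjustment of the score and the localization of the threshold.
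\end{remark}

\begin{example}[LCP is not monotone]
Let $n=2$ and $\alpha=2/3$. Place three features on a line so that the exponential localizer gives $H_{31}=2/7$, $H_{12}=1/2$ and $H_{32}=1/7$. LCP misses the point with the largest local rank $\theta_i=\sum_{j:V_j<V_i}H_{ij}/\sum_jH_{ij}$. If the test score $V_3$ is the largest score, then $\theta_3=3/10$. When $V_1<V_2$ we have $\theta_2=7/23>\theta_3$, so the threshold is infinite. When $V_1$ is raised above $V_2$ we have $\theta_2=0$ and $\theta_1=7/25<\theta_3$, so the threshold becomes finite.
\end{example}

\subsection{What the rank function controls}

Let $P_{V|x}$ be the conditional distribution function of the score and $q(x)$ its level-$\alpha$ quantile. The oracle PI uses the threshold $q(X_N)$. We measure the error of any procedure $C$ by the probability that it disagrees with the oracle:
\[
\Err(C)=\bP\big(\one\{Y_N\notin C(X_N)\}\ne\one\{V_N>q(X_N)\}\big).
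\]
For a threshold rule, $\Err(C)=\bE|P_{V|X_N}(T)-\alpha|$. This is the mean absolute error of the coverage conditional on the test feature, the calibration set and $U$. Write $\Err_{\rm CP}$ for the error of smoothed CP with the same score.

The set $O=\{i:V_i>q(X_i)\}$ contains each index independently with probability $\eps$, independently of the features. Hence
\[
\Delta(r)=\eps-\frac1N\,\bE\,r(O)
\]
depends on the distribution only through the law of $X$.

\begin{theorem}\label{thm:rank}
Let $C$ be an MCP rule with rank function $r$.
\begin{itemize}
\item[(i)] For every measurable region $G$,
\[
\bP\{Y_N\notin C(X_N),\,X_N\in G\}\le\frac1N\,\bE\,r(\{i:X_i\in G\}).
\]
For every law of $X$, some conditional law of the score gives equality.
\item[(ii)] $2\Delta(r)\le\Err(C)\le2\Delta(r)+2\Err_{\rm CP}$. The first inequality is an equality if $q$ is constant.
\end{itemize}
\end{theorem}

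So the worst-case coverage on any region can be computed from unlabeled features, and so can the additive cost $\Delta(r)$.

\section{Flow MCP}

\subsection{Flow MCP and local coverage guarantee}

For a region $G$, let $G^h=\{x:d(x,G)<h\}$. Call a procedure \emph{$h$-locally valid} if, for all exchangeable $Z_1,\ldots,Z_N$ and all measurable $G$,
\begin{equation}\label{eq:LV}
\bP\{Y_N\notin C(X_N),\,X_N\in G\}\le\eps\,\bP(X_N\in G^h).
\end{equation}
Here a procedure may be randomized and asymmetric, and may return arbitrary measurable sets. Condition \eqref{eq:LV} says that coverage given $X_N\in G$ is at least $1-\eps\,\bP(X_N\in G^h)/\bP(X_N\in G)$, with no restriction on the shape or the number of regions. Guarantees of this type were established for RLCP by \citet{hore25}. Both CP within bins of diameter less than $h$ and RLCP with a kernel supported in an open ball of radius $h/2$ satisfy \eqref{eq:LV}.

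Theorem \ref{thm:rank} suggests taking the largest rank function compatible with \eqref{eq:LV}. For $A\subseteq[N]$, let $\mN(A)=\{j:d(x_i,x_j)<h\text{ for some }i\in A\}$, and define
\begin{equation}\label{eq:rh}
r_h(S)=\min_{A\subseteq S}\big\{\eps|\mN(A)|+|S\setminus A|\big\},\qquad\Delta_h=\Delta(r_h).
\end{equation}
\emph{Flow MCP} is the rule \eqref{eq:MCP} with $r=r_h$. We denote it by $C_h$.

\begin{theorem}\label{thm:flow}
The function $r_h$ is a polymatroid of rank $\eps N$, and $C_h$ is exact, monotone and $h$-locally valid. Moreover, let $C$ be any $h$-locally valid procedure.
\begin{itemize}
\item[(i)] For every non-decreasing $u\ge0$,
\[
\bE\big[u(V_N)\one\{Y_N\in C_h(X_N)\}\big]\le\bE\big[u(V_N)\one\{Y_N\in C(X_N)\}\big].
\]
In particular, suppose that the density of $Y$ given $X=x$ is $\varphi(V(x,y))$, with $\varphi$ positive and non-increasing. Then the expected length of $C_h$ is at most that of $C$.
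\item[(ii)] We have
\[
\Err(C)\ge\Delta_h,\qquad\Err(C_h)\le2\Delta_h+2\Err_{\rm CP}.
\]
If $C$ satisfies \eqref{eq:exact}, then $\Err(C)\ge2\Delta_h$. If $q$ is constant, then $\Err(C_h)=2\Delta_h$.
\end{itemize}
\end{theorem}

Part (i) applies, for example, to the score $|y-\mu(x)|$ when $Y-\mu(X)$ is independent of $X$ and has a positive, symmetric, unimodal density. Flow MCP is then shortest for all such densities at once, even against competitors tailored to the true one. Part (ii) identifies $\Delta_h$ as the price of local validity. Every procedure pays it on every distribution. Up to a factor of two, flow MCP pays only this price and the error that CP already had with the same score.

\subsection{Implementation and choice of $h$}

Form a network with an arc of capacity $1$ from a source to each $i\in S$, an arc of infinite capacity from $i$ to a copy of each $j\in\mN(\{i\})$, and an arc of capacity $\eps$ from each copy to a sink. By the max-flow min-cut theorem, $r_h(S)$ is the value of a maximum flow. Thus every point holds a miscoverage budget $\eps$, and the points draw on their neighbors' budgets in decreasing order of score, with rerouting allowed.

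The increment in \eqref{eq:MCP} is a non-decreasing step function of $t$. Bisection over the calibration scores therefore finds $T$ with $O(\log n)$ flow computations on the graph of pairs at distance less than $h$.

The quantity $\eps-\bE\{r_h(O)\mid X_1,\ldots,X_N\}/N$ is non-increasing in $h$ and can be simulated by tossing coins. One can therefore select $h$ from the features alone, as small as a given tolerance for this cost allows. A symmetric choice preserves exactness, and \eqref{eq:LV} holds with the selected $h$ inside the probability.

\begin{remark}
If $1/\eps$ is an integer, as for $\alpha=0.9$ or $0.95$, all increments of $r_h$ are multiples of $\eps$. Fixing $U=1-\eps/2$ then replaces $g_i$ by $\one\{g_i=1\}$. This deterministic rule is no longer exact. It is still $h$-locally valid, and its error is at most $\Err(C_h)/\eps$.
\end{remark}

\section{Local behavior of flow MCP}

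{\bf The price of local coverage.} We now evaluate $\Delta_h$.

\begin{assumption}\label{ass:design}
The feature lies in $[0,1]^p$ and has a density between $1/L$ and $L$. The metric is Euclidean, $h\le1$, and $m=nh^p\ge1$.
\end{assumption}

\begin{theorem}\label{thm:price}
Under Assumption \ref{ass:design}, there are constants $c,C>0$ depending only on $p$, $L$ and $\alpha$ such that
\[
c\big\{n^{-1/2}+\psi_p(Cm)\big\}\le\Delta_h\le C\big\{n^{-1/2}+\psi_p(cm)\big\},\qquad
\psi_p(m)=\begin{cases}1/m,&p=1,\\ \exp(-m^{2/3}),&p=2,\\ \exp(-m),&p\ge3.\end{cases}
\]
\end{theorem}

For comparison, the rank function of RLCP in Remark \ref{rem:examples} gives
\[
2\Delta(r)=\frac1N\int\bE\Big|\sum_iH(X_i,z)\big(\one\{i\in O\}-\eps\big)\Big|\,dz.
\]
For the box kernel of radius $h/2$ this is of exact order $m^{-1/2}$, by \eqref{eq:khin} below. Hence RLCP reaches the parametric rate only when $m$ is of order $n$. Flow MCP reaches it once $m$ is a large multiple of $\sqrt n$ for $p=1$, of $(\log n)^{3/2}$ for $p=2$, and of $\log n$ for $p\ge3$. No $h$-locally valid procedure does so at a smaller order of $m$.

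The reason is that RLCP and binning settle the budget separately in each neighborhood, whereas a flow passes a local surplus on. A cube of side $Kh$ has a random surplus of order $(mK^p)^{1/2}$, and its boundary can carry an amount of order $mK^{p-1}$. Large cubes are the bottleneck when $p=1$, and small ones when $p\ge3$. When $p=2$ all scales contribute.

Our definition of local validity refers to exchangeable data. For $p\ge3$, requiring it only for independent data does not change the order of the exponent.

\begin{proposition}\label{prop:iid}
Suppose a procedure satisfies \eqref{eq:LV} for all i.i.d.\ data. Under Assumption \ref{ass:design}, its error is at least $ce^{-Cm}$, where $c,C>0$ depend only on $p$, $L$ and $\alpha$.
\end{proposition}

{\bf Asymptotic conditional coverage.} Theorem \ref{thm:flow} shows that flow MCP does little harm to a good score. It also repairs a poor one. The following result needs no assumption on how the law of the score varies with $x$.

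\begin{theorem}\label{thm:consistent}
Fix any law in $\mP$.
\begin{itemize}
\item[(i)] If $h_n\to0$ and $\Delta_{h_n}\to0$, then $\Err(C_{h_n})\to0$. Such a sequence $h_n$ always exists. In Euclidean $\real^p$, it suffices that $h_n\to0$ and $nh_n^p\to\infty$.
\item[(ii)] If $q$ takes finitely many values $q_1,\ldots,q_s$ and $G_l=\{x:q(x)>q_l\}$, then
\[
\Err(C_h)\le2s\Delta_h+2\eps\sum_{l=1}^s\bP(X\in G_l^h\setminus G_l).
\]
\end{itemize}
\end{theorem}

Suppose in (ii) that Assumption \ref{ass:design} holds, that $p\ge3$, and that the boundary layers have probability $O(h)$. Taking $m$ to be a large multiple of $\log n$ gives error $O\{(\log n/n)^{1/p}\}$. A bound of the usual form $h+m^{-1/2}$ gives at best $n^{-1/(p+2)}$.

\section{Discussion}

For exact monotone rules with the invariances considered here, choosing a localization amounts to choosing a matroid, a valuated matroid or a polymatroid on the features. In the rank-based case, one set function governs both local coverage and accuracy. Optimizing it shows that the familiar term $m^{-1/2}$ is a cost of particular constructions and is not required by local coverage.

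The results have limits. The classification does not cover conservative or non-monotone rules, including LCP itself, although Theorem \ref{thm:flow} allows such competitors whenever they are locally valid. The error $\Err$ is averaged over the test feature, so Theorem \ref{thm:consistent} is not a pointwise statement. We do not claim that flow MCP estimates a smooth quantile function at the minimax rate by itself; it inherits the rate of a well-fitted score through Theorem \ref{thm:flow}. The constants in Theorem \ref{thm:price} depend on $p$ and have not been optimized, and we have not studied the method numerically.

Two questions remain open. One is whether a monotone rule with nearly exact coverage must be close to an MCP rule. The other is whether the price for $p\le2$ is lower when \eqref{eq:LV} is required only for i.i.d.\ data.

\appendix

\section{Supplemental lemmas and quoted results}

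The first lemma is the completeness argument of \citet{halmos46}. The second is the basic property of the greedy algorithm of \citet{edmonds70}. Both are proved in Appendix \ref{app:lemmas}, as is Lemma \ref{lem:animal}.

\begin{lemma}\label{lem:polar}
For an exact rule and every $x$, we have $\sum_ig_i(v)=\eps N$ for Lebesgue-almost every $v$.
\end{lemma}

\begin{lemma}\label{lem:greedy}
Given a polymatroid $r$ and an ordering of $[N]$, define the greedy vector by $y_i=r(i\mid\{\text{predecessors of }i\})$. Then $y(S)\le r(S)$ for all $S$, with equality for initial segments of the ordering.
\end{lemma}

We use the following facts about matroids.
\begin{itemize}
\item[(M1)] A non-empty family of $k$-sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_i-e_j$ \citep{gelfand87}.
\item[(M2)] The sets on which a valuated matroid is finite are the bases of a matroid. The function equal to $0$ on the bases of a matroid and $-\infty$ elsewhere is a valuated matroid \citep{dress92}.
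\item[(M3)] For distinct weights, $i$ belongs to the maximum-weight basis if and only if $r(i\mid\{j:v_j>v_i\})=1$ \citep[Chapter 1]{oxley11}.
\item[(M4)] For $i\ne j$, there are two bases with symmetric difference $\{i,j\}$ if and only if some circuit contains $i$ and $j$. Being equal or lying on a common circuit is an equivalence relation \citep[Chapters 1 and 4]{oxley11}.
\end{itemize}

For finite $\mA\subset\mathbb Z^2$, let $\per(\mA)$ be the number of lattice edges with exactly one end in $\mA$. Then $\per(\mA)\ge4|\mA|^{1/2}$. Let $\gamma=(\gamma_a)_{a\in\mathbb Z^2}$ be i.i.d.\ standard normal. We use three results from probability.
\begin{itemize}
\item[(P1)] For $K\ge3$, the expected maximum of $\gamma(\mA)/\per(\mA)$ over connected $\mA$ with $0\in\mA\subseteq[-K,K]^2$ lies between two positive absolute constants times $(\log K)^{3/4}$ \citep{ding23}.
\item[(P2)] If $F$ is a convex $\sigma$-Lipschitz function of independent $[0,1]$-valued variables, then $\bP(F>\bE F+t)\le e^{-t^2/(2\sigma^2)}$ \citep[Theorem 6.10]{boucheron13}.
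\item[(P3)] Let $\eta$ and $\eta'$ be vectors with independent symmetric coordinates. If $\bP(|\eta_a|>t)\le\kappa\,\bP(|\eta'_a|>t)$ for all $a$ and $t>0$, where $\kappa\ge1$, then $\bE\|\eta\|\le\kappa\,\bE\|\eta'\|$ for every norm \citep[Lemma 4.6]{ledoux91}.
\end{itemize}

\begin{lemma}\label{lem:animal}
Let $Q\subset\mathbb Z^2$ be a rectangle with between $K$ and $2K$ sites on each side. For $z\in\real^Q$, define the norm $\|z\|_Q=\max_{\emptyset\ne\mA\subseteq Q}|z(\mA)|/\per(\mA)$.
\begin{itemize}
\item[(i)] For absolute constants $c,C>0$, we have $\bE\|\gamma\|_Q\le C(\log4K)^{3/4}$, and $\bE\|\gamma\|_Q\ge c(\log K)^{3/4}$ if $K\ge7$.
\item[(ii)] If $\mA\subseteq Q$ and $b$ sites of $Q\setminus\mA$ are adjacent to $\mA$, then $z(\mA)\le|z(Q)|+36\,b\,\|z\|_Q$.
\end{itemize}
\end{lemma}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:det}}

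\begin{proof}
\textbf{Necessity in (i).} Fix $x$. Monotonicity and shift equivariance give $t_i(v')\le t_i(v)+\|v'-v\|_\infty$. So each $t_i$ is either finite and continuous, or identically $+\infty$, or identically $-\infty$. The set $\Omega=\{v:v_i\ne t_i(v)\text{ for all }i\}$ is therefore open. Its complement is null, because $t_i$ does not depend on $v_i$. The missed set $B(v)=\{i:v_i>t_i(v)\}$ is locally constant on $\Omega$. By Lemma \ref{lem:polar}, $k=\eps N$ is an integer and $|B(v)|=k$ throughout $\Omega$.

\emph{Step 1: raising a set of scores.} Let $v'=v+c\one_S$ with $c\ge0$. Then $t_i(v)\le t_i(v')\le t_i(v)+c$ for all $i$. Hence
\begin{equation}\label{eq:swap}
B(v')\setminus B(v)\subseteq S,\qquad B(v)\setminus B(v')\subseteq[N]\setminus S.
\end{equation}

\emph{Step 2: a monotone vector field.} We claim that
\begin{equation}\label{eq:wmon}
\langle v'-v,\ \one_{B(v')}-\one_{B(v)}\rangle\ge0\qquad\text{for all }v,v'\in\Omega.
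\end{equation}
Put $u=v'-v$. Sort its coordinates as $u_{(1)}\ge\cdots\ge u_{(N)}$, and let $S_l$ index the first $l$ of them. Then
\[
u=u_{(N)}\one_{[N]}+\sum_{l<N}(u_{(l)}-u_{(l+1)})\one_{S_l}.
\]
Move from $v$ to $v'$ by adding these terms one at a time. Since $\Omega$ is open and dense, a small common translation puts all intermediate points in $\Omega$ without changing the missed sets at the two ends. The first term does not change the missed set. When a multiple of $\one_{S_l}$ is added, \eqref{eq:swap} shows that entering indices lie in $S_l$ and leaving indices lie outside it. They are equally many, so the sum of $u$ over the missed set does not decrease. This proves \eqref{eq:wmon}.

\emph{Step 3: a potential.} This step is an instance of the theorem of \citet{saks05}, and we include the argument. Let $\Omega_B=\{v\in\Omega:B(v)=B\}$ and $\mathcal B=\{B:\Omega_B\ne\emptyset\}$. For distinct $B,B'\in\mathcal B$, \eqref{eq:wmon} gives a hyperplane with normal $\one_B-\one_{B'}$ that has the open sets $\Omega_B$ and $\Omega_{B'}$ strictly on opposite sides. These finitely many hyperplanes cut $\real^N$ into open cells, and each cell meets exactly one $\Omega_B$.

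Suppose two cells share a facet and carry different sets $B$ and $B'$. The hyperplane for this pair separates them, so it contains the facet. Thus the piecewise constant field $\one_{B(v)}$ jumps only in the normal direction across each facet, and its distributional Jacobian is symmetric. It is therefore the gradient of a continuous piecewise affine function $f$, which is convex by \eqref{eq:wmon}. Such a function is the maximum of its pieces:
\[
f(v)=\max_{B\in\mathcal B}\{\omega(B)+v(B)\}
\]
for some real numbers $\omega(B)$. Set $\omega=-\infty$ off $\mathcal B$. For $v\in\Omega$, $f$ is affine near $v$ with gradient $\one_{B(v)}$, so $B(v)$ is the unique maximizer.

\emph{Step 4: the exchange property.} Fix $v^*$. Let $[\one_B,\one_{B'}]$ be an edge of the convex hull of the indicator vectors of the maximizers at $v^*$, and let the vector $w$ expose this edge. For small $\tau>0$, the only maximizers at $v=v^*+\tau w$ are $B$ and $B'$. Take $i\in B'\setminus B$. For small $\delta>0$, the unique maximizer is $B$ at $v-\delta e_i$ and $B'$ at $v+\delta e_i$. After a small common translation both points lie in $\Omega$. Now \eqref{eq:swap} with $S=\{i\}$ gives $B'\setminus B=\{i\}$, so the edge is parallel to some $e_i-e_j$. By (M1), $\omega$ is a valuated matroid.

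Let $\tilde t_i$ denote the right side of \eqref{eq:valuated}. When the maximizer is unique, it contains $i$ exactly when $v_i>\tilde t_i(v)$. So the conditions $v_i>t_i(v)$ and $v_i>\tilde t_i(v)$ agree on the dense set $\Omega$. Both thresholds are continuous as maps into $[-\infty,\infty]$ and do not depend on $v_i$. Hence they are equal.

\textbf{Sufficiency in (i).} Shift equivariance of \eqref{eq:valuated} is clear. Given the features, the scores are independent and atomless, so the maximizer is almost surely unique. Exactly $k$ points are then missed, and exchangeability gives exactness.

If one of the two maxima in \eqref{eq:valuated} is $-\infty$, then $t_i$ is constant. Otherwise $t_i$ is continuous and piecewise affine. Off finitely many hyperplanes, the two maxima have unique maximizers $B_0\not\ni i$ and $B_1\ni i$. At $v_i=t_i(v)$ these are the only maximizers of $\omega(B)+v(B)$, so they are the only bases of a matroid. By basis exchange, $B_1=(B_0\setminus\{j\})\cup\{i\}$ for some $j$. Thus, locally,
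\begin{equation}\label{eq:piece}
t_i(v)=v_j+\omega(B_0)-\omega(B_1).
\end{equation}
Every piece is non-decreasing, so the rule is monotone.

\textbf{Part (ii).} With scale equivariance, each $\Omega_B$ is a cone. For $v\in\Omega_B$ and $B'\in\mathcal B$, we get $\omega(B)+c\,v(B)\ge\omega(B')+c\,v(B')$ for all $c>0$. Letting $c\to0$ shows that $\omega$ is constant on $\mathcal B$. By (M2), $\mathcal B$ is the family of bases of a matroid. For such an $\omega$, (M3) shows that \eqref{eq:valuated} and \eqref{eq:matroid} agree for distinct scores, and by continuity they agree everywhere. Conversely, a matroid defines a valuated matroid by (M2), so (i) applies to \eqref{eq:matroid}, which is also scale equivariant.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bins}}

\begin{proof}
Consider the matroid whose bases are the sets where $\omega$ is finite. If $j\ne i$ influences $i$, some piece of $t_i$ has the form \eqref{eq:piece}, so two bases have symmetric difference $\{i,j\}$. Conversely, let $B_0\ni j$ and $B_1\ni i$ be two such bases. Set $v_j=0$, $v=M$ on $B_0\cap B_1$, and $v=-M$ off $B_0\cup B_1$. For large $M$, the sets $B_0$ and $B_1$ are the unique maximizers in \eqref{eq:valuated}. Then \eqref{eq:piece} holds near $v$, and $j$ influences $i$. By (M4), influence is an equivalence relation. Its classes are the required groups.
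\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}

\begin{proof}
Fix $x$ and list the points by decreasing score. By Lemma \ref{lem:polar}, $\sum_ig_i=\eps N$ for every ordering. Suppose $i$ is just below $j$, and exchange the two. This can be done by raising $v_i$ alone, which cannot increase $g_l$ for $l\ne i$. It can also be done by lowering $v_j$ alone, which cannot decrease $g_l$ for $l\ne j$. So $g_l$ is unchanged for $l\notin\{i,j\}$, and hence $g_i+g_j$ is unchanged.

Any two orderings that have $S$ as an initial segment are linked by adjacent exchanges within $S$ or within its complement. Therefore $g(S)$ is the same for all of them. Call this value $r(S)$. Then \eqref{eq:greedy} holds, $r([N])=\eps N$, and the increments lie in $[0,1]$. Raising $v_j$ from below $v_i$ to above it shows that $r(i\mid S\cup\{j\})\le r(i\mid S)$.

For the converse, let $S_t=\{j\le n:V_j\ge t\}$. The map $t\mapsto r(N\mid S_t)$ is non-decreasing, and it is locally constant away from the calibration scores. For distinct scores, $V_N>T$ is thus equivalent to $r(N\mid S_{V_N})>U$. This gives \eqref{eq:greedy}. The increments sum to $\eps N$, so the rule is exact by exchangeability. Raising a calibration score enlarges every $S_t$, and so cannot lower $T$.
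\end{proof}

With tied scores, $V_N>T$ still implies $r(N\mid S_{V_N})>U$. Then $g$ is coordinatewise at most the greedy vector of any ordering that breaks the ties. By Lemma \ref{lem:greedy}, the rule \eqref{eq:MCP} satisfies
\begin{equation}\label{eq:gr}
g(S)\le r(S)\qquad\text{for all }S\text{ and all data.}
\end{equation}
For distinct scores, equality holds when $S$ is a \emph{top set}, that is, an initial segment in decreasing order of score.

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
By exchangeability, the probability in (i) equals $\bE\,g(\{i:X_i\in G\})/N$. Apply \eqref{eq:gr}. Equality holds when $V$ is $\one\{X\in G\}$ plus independent $\operatorname{Unif}(0,1)$ noise.

For (ii), let $o=\one_O$. Exchangeability gives $\Err(C)=\bE\|g-o\|_1/N$. Any $y\in[0,1]^N$ with sum $\eps N$ satisfies
\begin{equation}\label{eq:l1}
\|y-o\|_1=|O|+\eps N-2y(O).
\end{equation}
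Since $\bE|O|=\eps N$, \eqref{eq:gr} gives the lower bound. If $q$ is constant, then $O$ is a top set and equality holds.

Let $g^0$ be the vector of miss probabilities of smoothed CP. Let $k=\lfloor\eps N\rfloor$, and let $I_l$ be the top set of size $l$. The vector $g^0$ equals $1$ on $I_k$, $\eps N-k$ at the next point, and $0$ elsewhere. For $y$ as above,
\[
\|y-g^0\|_1=2\sum_i(g_i^0-y_i)_+=2\max\{k-y(I_k),\ \eps N-y(I_{k+1})\}.
\]
Take $y$ to be the greedy vector of an ordering that lists $O$ first. Then $y(I_l)\le r(I_l)=g(I_l)$, so $\|g-g^0\|_1\le\|y-g^0\|_1$. Therefore
\[
\|g-o\|_1\le\|y-g^0\|_1+\|g^0-o\|_1\le\|y-o\|_1+2\|g^0-o\|_1.
\]
As $y(O)=r(O)$, \eqref{eq:l1} gives $\bE\|y-o\|_1=2N\Delta(r)$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}

\begin{proof}
The function $A\mapsto|\mN(A)|$ is non-decreasing and submodular. Suppose $A$ and $A'$ attain the minimum in \eqref{eq:rh} for $S$ and $S'$. Using $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$ shows that $r_h$ is submodular, so its increments are non-increasing. Keeping the same $A$ when $i$ is added shows that they are at most $1$. Deleting $i$ from $A$ when $i$ is removed shows that they are at least $0$. Since $A\subseteq\mN(A)$, we have $r_h([N])=\eps N$. Theorem \ref{thm:rand} now gives exactness and monotonicity.

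For exchangeable data and $I=\{i:X_i\in G\}$, \eqref{eq:gr} gives
\[
g(I)\le\eps|\mN(I)|\le\eps\,|\{j:X_j\in G^h\}|.
\]
Taking expectations proves \eqref{eq:LV}.

Now let $C$ be any $h$-locally valid procedure. For fixed data $z_1,\ldots,z_N$, let $\bar g_i$ be the probability that $C$ misses $z_i$ when the other points are supplied in uniformly random order. Apply \eqref{eq:LV} to a uniformly random permutation of these data, with $G=\{x_i:i\in A\}$. This gives $\bar g(A)\le\eps|\mN(A)|$ for all $A$. Since $\bar g_i\le1$,
\begin{equation}\label{eq:gbar}
\bar g(S)\le r_h(S)\qquad\text{for all }S.
\end{equation}

For distinct scores, each set $\{i:u(V_i)>s\}$ is a top set, and on it $\bar g$ sums to at most $g$. Integrating over $s\ge0$ yields $\sum_iu(V_i)(1-g_i)\le\sum_iu(V_i)(1-\bar g_i)$. Taking expectations proves the inequality in (i). With $u=1/\varphi$, its two sides are the expected lengths.

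For (ii), \eqref{eq:gbar} gives
\[
\bP\{Y_N\in C(X_N),\,V_N>q(X_N)\}=\frac1N\,\bE\{|O|-\bar g(O)\}\ge\Delta_h.
\]
Under \eqref{eq:exact}, disagreement in the opposite direction has the same probability. The statements about $C_h$ follow from Theorem \ref{thm:rank}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}

In this proof, $c$ and $C$ denote positive constants that depend only on $p$, $L$ and $\alpha$ and may change from line to line. By \eqref{eq:rh},
\begin{equation}\label{eq:D}
N\Delta_h=\bE D,\qquad D=|O|-r_h(O)=\max_{A\subseteq O}\{|A|-\eps|\mN(A)|\}.
\end{equation}
For a region $W$, let $n(W)$ be the number of the $N$ features in $W$. Let $\xi(W)=\sum_{i:X_i\in W}(o_i-\eps)$, where $o=\one_O$. This variable is centered, with variance $\sigma^2=\alpha\eps N\bP(X\in W)$ and fourth moment at most $\sigma^2+3\sigma^4$. By H\"older's inequality,
\begin{equation}\label{eq:khin}
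\frac{\sigma^2}{(1+3\sigma^2)^{1/2}}\le\bE|\xi(W)|=2\,\bE\,\xi(W)_+\le\sigma.
\end{equation}

We will cut the cube into $J^p$ equal cells $a\in[J]^p$, with $J$ of order $1/h$. Write $n_a$ and $\xi_a$ for the values on a cell, and $\mu=N/J^p$, which is of order $m$. Call a cell \emph{regular} if $\mu/(2L)\le n_a\le2L\mu$. By Chernoff's bound, a cell is irregular with probability at most $2e^{-c\mu}$.

\begin{proof}[Proof of the upper bounds]
Since $\Delta_h\le1$, we may assume that $\mu$ exceeds a large constant. Take $J=\lceil\sqrt{p+4}/h\rceil$. Points in the same cell, or in cells sharing a face, are then at distance less than $h$. For a set $\mA$ of cells, let $\partial\mA$ consist of the cells outside $\mA$ that share a face with a cell of $\mA$. If $\mA$ is the set of cells met by $A\subseteq O$, then $\mN(A)$ contains all points in $\mA\cup\partial\mA$. Hence
\begin{equation}\label{eq:cells}
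D\le\max_{\mA}\{\xi(\mA)-\eps\,n(\partial\mA)\}.
\end{equation}

\textbf{Dimension $p\ge3$.} We route the surplus along an electrical flow. This device is used for matching by \citet{ambrosio19}, and the spectral sum below also appears in \citet{hutter16}. Let $\Lambda$ be the Laplacian of the grid graph $[J]^p$, let $\Lambda^+$ be its pseudo-inverse, and put $\phi=\Lambda^+\xi$. Then $\Lambda\phi$ is $\xi$ minus its average. Summing over $\mA$ gives
\[
\xi(\mA)=\frac{|\mA|}{J^p}\sum_a\xi_a+\sum_{a\in\mA,\ b\notin\mA,\ a\sim b}(\phi_a-\phi_b).
\]
With $F_b=\sum_{a\sim b}|\phi_a-\phi_b|$, \eqref{eq:cells} therefore yields
\begin{equation}\label{eq:electric}
D\le\Big|\sum_a\xi_a\Big|+\sum_b(F_b-\eps n_b)_+.
\end{equation}

For $a\sim b$, we have $\phi_a-\phi_b=\langle\zeta,\xi\rangle$ with $\zeta=\Lambda^+(e_a-e_b)$. The orthonormal eigenvectors and the eigenvalues of $\Lambda$ are indexed by $\kappa\in\{0,\ldots,J-1\}^p$:
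\[
f_\kappa(a)=c_\kappa\prod_{j=1}^p\cos\frac{\pi\kappa_j(a_j-1/2)}{J},\qquad
\lambda_\kappa=4\sum_{j=1}^p\sin^2\frac{\pi\kappa_j}{2J}\ge\frac{4\|\kappa\|_2^2}{J^2},
\]
where $c_\kappa^2\le(2/J)^p$. Since $\{f_\kappa(a)-f_\kappa(b)\}^2\le(2/J)^p\lambda_\kappa$,
\[
\|\zeta\|_2^2\le\Big(\frac2J\Big)^p\sum_{\kappa\ne0}\frac1{\lambda_\kappa}\le CJ^{2-p}\sum_{\kappa\ne0}\|\kappa\|_2^{-2}\le C.
\]
The last step uses $p\ge3$. Thus $\phi_a-\phi_b$ is a sum of $N$ independent centered terms, each bounded by $C$, with total variance at most $C\mu$. Bernstein's inequality gives $\bP\{F_b>\eps\mu/(2L)\}\le Ce^{-c\mu}$, so $\bP(F_b>\eps n_b)\le Ce^{-c\mu}$. Also $\bE F_b^2\le C\mu$. By the Cauchy--Schwarz inequality and \eqref{eq:electric},
\[
\bE D\le\sqrt N+CJ^p\sqrt\mu\,e^{-c\mu}\le\sqrt N+CNe^{-c\mu}.
\]

\textbf{Dimension $p=2$.} Let $K=\min\{J,\lfloor\exp(c_1\mu^{2/3})\rfloor\}$, with $c_1$ small. Partition the grid into rectangular blocks $Q$ with between $K$ and $2K$ cells on each side. By \eqref{eq:cells},
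\[
D\le\sum_QD_Q,\qquad D_Q=\max_{\mA\subseteq Q}\{\xi(\mA)-\eps\,n(\partial\mA\cap Q)\}.
\]
Call $Q$ \emph{good} if its cells are regular and $\|\xi\|_Q\le\eps\mu/(72L)$. By Lemma \ref{lem:animal}(ii), a good block has $D_Q\le|\xi(Q)|$. Every block has $D_Q\le n(Q)$.

Condition on features for which all cells of $Q$ are regular. By Gaussian symmetrization, replacing each $o_i-\eps$ by a standard normal variable costs at most a constant factor. With (P3) and Lemma \ref{lem:animal}(i), the conditional mean satisfies
\[
\bE\|\xi\|_Q\le C\,\bE\big\|(\sqrt{n_a}\,\gamma_a)_a\big\|_Q\le C\sqrt\mu\,(\log4K)^{3/4}\le\frac{\eps\mu}{144L},
\]
provided that $c_1$ is small and $\mu$ is large. Moreover, $\|\xi\|_Q$ is a convex function of $o$, with Lipschitz constant at most $\max_\mA n(\mA)^{1/2}/\per(\mA)\le(2L\mu)^{1/2}/4$. By (P2), $Q$ fails to be good with unconditional probability at most $(8K^2+1)e^{-c\mu}$. Since $\log K\le c_1\mu^{2/3}$, this is at most $Ce^{-c\mu}$ with a smaller $c$.

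The Cauchy--Schwarz inequality now gives $\bE D_Q\le CK\sqrt\mu+CK^2\mu e^{-c\mu}$. There are at most $J^2/K^2$ blocks, so
\[
\Delta_h\le\frac{C}{K\sqrt\mu}+Ce^{-c\mu}.
\]
As $J\sqrt\mu=\sqrt N$, this is the claimed bound.

\textbf{Dimension $p=1$.} Let $\lambda=\min\{\eps\mu/(4L),\sqrt N\}$. Put $F_0=0$. Let $F_a$ be the projection of $F_{a-1}+\xi_a$ onto $[-\lambda,\lambda]$, and let $w_a=F_{a-1}+\xi_a-F_a$. If $w_a\ne0$, then $|F_a|=\lambda$ and $F_a$ has the sign of $w_a$. Hence
\[
(F_{a-1}+\xi_a)^2\ge F_a^2+2\lambda|w_a|.
\]
Given the features, $\xi_a$ is centered and independent of $F_{a-1}$. Taking expectations and summing gives $\sum_a\bE|w_a|\le N/(2\lambda)$.

On any run of consecutive cells, $\sum\xi_a\le2\lambda+\sum|w_a|$. A set $\mA$ has at most $|\partial\mA|+1$ maximal runs. So \eqref{eq:cells} gives
\[
D\le\sum_a|w_a|+2\lambda+\sum_b(2\lambda-\eps n_b)_+.
\]
Only irregular cells contribute to the last sum, each at most $\mu$. Therefore
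\[
\Delta_h\le\frac1{2\lambda}+\frac{2\lambda}N+2e^{-c\mu}\le C\big(m^{-1}+n^{-1/2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
Taking $A=O$ or $A=\emptyset$ in \eqref{eq:D} gives $D\ge\xi([0,1]^p)_+$. By \eqref{eq:khin},
\begin{equation}\label{eq:param}
\Delta_h\ge cn^{-1/2}.
\end{equation}
Next let $A$ consist of the $i\in O$ with $\mN(\{i\})=\{i\}$. If $L(2h)^p\le1/2$, this gives
\[
\Delta_h\ge\alpha\eps\{1-L(2h)^p\}^n\ge ce^{-Cm}.
\]
Otherwise $m\ge cn$, and the same bound follows from \eqref{eq:param}. This settles $p\ge3$. It also lets us assume that $m$ exceeds a large constant when $p\le2$.

For a region $W$, let $D(W)\ge0$ be the maximum in \eqref{eq:D} over those $A$ whose features lie in $W$. Since $|\mN(\cdot)|$ is subadditive, $D\ge\sum_lD(W_l)$ for disjoint regions $W_l$.

\textbf{Dimension $p=1$.} Let $\ell=C_1m^2/N$, with $C_1$ large. If $\ell>1$, then \eqref{eq:param} already gives $\Delta_h\ge c/m$. Otherwise $[0,1]$ contains at least $1/(2\ell)$ disjoint intervals $W$ of length $\ell$. Taking all points of $O$ in $W$ gives $D(W)\ge\xi(W)_+-n(W^h\setminus W)$. By \eqref{eq:khin},
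\[
\bE D(W)\ge c\sqrt{C_1}\,m-4Lm\ge m.
\]
Summing over the intervals gives $\Delta_h\ge1/(2C_1m)$.

\textbf{Dimension $p=2$.} Now take $J=\lfloor1/h\rfloor$, so that cells have side at least $h$. Let $K=\lceil\exp(C_1\mu^{2/3})\rceil$, with $C_1$ large. If $K>J$, then $n^{-1/2}\ge1/(K\sqrt\mu)$, and \eqref{eq:param} suffices. Otherwise the grid contains at least $J^2/(4K^2)$ disjoint $K\times K$ blocks. Fix one of them, $Q$. For large $\mu$, with probability at least $1/2$, all cells in $Q$ or touching it are regular. Condition on such features.

Let $\mA\subseteq Q$, and let $A$ consist of the points of $O$ in $\mA$. Every point of $\mN(A)$ lies in $\mA$ or in a cell that shares a side or a corner with it. There are at most $3\per(\mA)$ such outside cells. Hence $|A|-\eps|\mN(A)|\ge\xi(\mA)-6L\mu\per(\mA)$, and so
\begin{equation}\label{eq:DQ}
D(Q)\ge M(\xi)-6L\mu,\qquad M(z)=\max_{\emptyset\ne\mA\subseteq Q}\frac{z(\mA)_+}{\per(\mA)}.
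\end{equation}
The function $M$ is convex and positively homogeneous, and $M(z)+M(-z)\ge\|z\|_Q$.

Let $\beta=\min\{\alpha,\eps\}$ and $s=\lceil\mu/(2L)\rceil$. The variable $o_i-\eps$ is centered and takes the two values $-\eps$ and $\alpha$. It therefore dominates, in convex order, every centered variable with values in $[-\eps,\alpha]$. In each cell, replace $s$ of these variables by $\beta$ times independent random signs, and replace the others by $0$. This gives
\[
\bE M(\xi)\ge\beta\,\bE M(R)\ge\frac\beta2\,\bE\|R\|_Q,
\]
where the $R_a$ are independent sums of $s$ random signs.

The standard lower bound for binomial tails states that $\bP(|R_a|>y\sqrt s)\ge ce^{-Cy^2}$ for $0\le y\le c\sqrt s$. Let $\gamma'_a=\gamma_a\one\{|\gamma_a|\le\sqrt s\}$. It follows that, for a large absolute constant $C_2$ and all $t>0$,
\[
\bP(|\gamma'_a|>t)\le C_2\,\bP\big(C_2|R_a|/\sqrt s>t\big).
\]
Also $\bE\|\gamma-\gamma'\|_Q\le\sum_{a\in Q}\bE|\gamma_a-\gamma'_a|\le K^2e^{-s/2}\le1$ for large $\mu$. By (P3) and Lemma \ref{lem:animal}(i),
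\[
\bE M(\xi)\ge c\sqrt\mu\,\big\{c(\log K)^{3/4}-1\big\}\ge(6L+2)\mu,
\]
where we first choose $C_1$ large and then require $\mu$ to be large. By \eqref{eq:DQ}, the conditional mean of $D(Q)$ is at least $2\mu$, so its unconditional mean is at least $\mu$. Summing over the blocks gives $\Delta_h\ge1/(4K^2)\ge c\exp(-Cm^{2/3})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:iid}}

\begin{proof}
Let $P$ be the law of $(X,Y)$ and $P_X$ its feature marginal. Choose $R$ so that $L^2\{(1+2/R)^p-1\}\le\alpha/2$. Cut $[0,1]^p$ into $J^p$ equal cubes, where $J=\max\{1,\lfloor1/(Rh)\rfloor\}$. Each cube $G$ has side at most $2Rh$, and at least $Rh$ unless $J=1$. In either case $P_X(G^h\setminus G)\le(\alpha/2)P_X(G)$.

Define $P_G$ by keeping $P_X$ and, for $x\in G$ only, conditioning the response on $V>q(x)$. By \eqref{eq:LV}, under $P_G$ the event
\[
E_G=\{X_N\in G,\ V_N>q(X_N),\ Y_N\text{ is covered}\}
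\]
has probability at least $P_X(G)-\eps P_X(G^h)\ge(\alpha/2)P_X(G)$.

Let $n_G$ count the calibration features in $G$, and put $k=4nP_X(G)/\alpha\le Cm$. The count $n_G$ is independent of $X_N$. By Markov's inequality, $E_G\cap\{n_G\le k\}$ has probability at least $(\alpha/4)P_X(G)$ under $P_G$. On this event the likelihood ratio of $P_G^N$ to $P^N$ is at most $\eps^{-(k+1)}$. Thus, under $P$, the event $E_G$ has probability at least $(\alpha/4)\eps^{Cm+1}P_X(G)$. These events are disjoint, and each implies disagreement with the oracle. Summing over $G$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistent}}

\begin{proof}
Fix $t$, and let $S=\{i:V_i>t\}$ and $G_t=\{x:q(x)>t\}$. The set $S$ is a top set, and $A\mapsto|A|-r_h(A)$ is non-decreasing. Hence
\[
o(S)-g(S)=|O\cap S|-r_h(S)\le|O\cap S|-r_h(O\cap S)\le|O|-r_h(O).
\]
By exchangeability, $\bE[(o_N-g_N)\one\{V_N>t\}]\le\Delta_h$. Put
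\[
b_t=\bE[(g_N-o_N)\one\{X_N\in G_t\}]=\bP\{Y_N\notin C_h(X_N),\,X_N\in G_t\}-\eps P_X(G_t).
\]
Adding the two gives
\[
\bE\big[(o_N-g_N)\big(\one\{V_N>t\}-\one\{q(X_N)>t\}\big)\big]\le\Delta_h+b_t.
\]
The integrand equals $1-g_N$ on $E_t=\{q(X_N)\le t<V_N\}$. It equals $g_N$ when $V_N\le t<q(X_N)$, and it vanishes otherwise. Therefore
\begin{equation}\label{eq:level}
\bE[(1-g_N)\one_{E_t}]\le\Delta_h+b_t.
\end{equation}
By exactness, $\Err(C_h)=2\,\bE[(1-g_N)\one\{V_N>q(X_N)\}]$.

In (ii), the events $E_{q_1},\ldots,E_{q_s}$ cover $\{V_N>q(X_N)\}$, and $b_t\le\eps P_X(G_t^h\setminus G_t)$ by \eqref{eq:LV}. Summing \eqref{eq:level} proves (ii).

For (i), fix $\delta>0$ and choose a closed set $F\subseteq G_t$ with $P_X(G_t\setminus F)\le\delta$. Applying \eqref{eq:LV} to $F$ gives $b_t\le\delta+\eps P_X(F^h\setminus F)$, and the last term tends to $0$ with $h$. As $\delta$ is arbitrary, the left side of \eqref{eq:level} tends to $0$ for every $t$. The events $E_t$ with $t$ rational cover $\{V_N>q(X_N)\}$. Finitely many of them cover it up to arbitrarily small probability, uniformly in $n$. Hence $\Err(C_{h_n})\to0$.

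It remains to bound $\Delta_h$. Partition the feature space into countably many cells of diameter less than $h$, with probabilities $\pi_a$. As in \eqref{eq:cells}, $D\le\sum_a(\xi_a)_+$, so
\[
\Delta_h\le\sum_a\min\big\{\pi_a,\ (\pi_a/N)^{1/2}\big\}.
\]
For fixed $h$ this tends to $0$ by dominated convergence, so a sufficiently slowly decreasing sequence $h_n$ works. In $\real^p$, use cubic cells of side proportional to $h$. For $h\le1\le R$, at most $C_p(R/h)^p$ of them meet the ball of radius $R$. By the Cauchy--Schwarz inequality,
\[
\Delta_h\le\{C_pR^p/(Nh^p)\}^{1/2}+\bP(\|X\|_2>R).
\]
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Proofs of the supplemental lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:polar}}

\begin{proof}
The function $\Phi=\sum_ig_i-\eps N$ is bounded and symmetric in the $N$ pairs. Exactness gives $\int\Phi\,dP^N=0$ for all $P\in\mP$. Let $P_j$ be the law under which $X=x_j$ and $V$ is uniform on an interval $I_j$. The map $\pi\mapsto\int\Phi\,d(\sum_j\pi_jP_j)^N$ is a homogeneous polynomial that vanishes on the probability simplex, so it is zero. Its coefficient of $\pi_1\cdots\pi_N$ is $N!\int\Phi\,d(P_1\otimes\cdots\otimes P_N)$. Hence, at the features $x$, the function $\Phi$ has integral zero over every box $I_1\times\cdots\times I_N$. It therefore vanishes almost everywhere.
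\end{proof}

\subsection{Proof of Lemma \ref{lem:greedy}}

\begin{proof}
For $i\in S$, we have $y_i\le r(i\mid\{\text{predecessors of }i\text{ in }S\})$, with equality if $S$ is an initial segment. The right sides telescope to $r(S)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:animal}}

\begin{proof}
(i) The rectangle contains a translate of $[-K',K']^2$ with $K'=\lfloor(K-1)/2\rfloor$, so the lower bound follows from (P1).

Both $\gamma(\cdot)$ and $\per(\cdot)$ are additive over connected components. The maximum defining $\|\gamma\|_Q$ is therefore attained at a connected set. For each root $a\in Q$ and each sign, consider the maximum of $\pm\gamma(\mA)/\per(\mA)$ over connected $\mA\subseteq Q$ containing $a$. By (P1), its mean is at most $C(\log4K)^{3/4}$, and it is a $1/4$-Lipschitz function of $\gamma$. By Gaussian concentration, taking the maximum over these at most $8K^2$ variables adds at most $C(\log4K)^{1/2}$ to the bound on the mean.

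(ii) We may assume that $\mA$ is neither empty nor all of $Q$. Let $e\le4b$ be the number of edges between $\mA$ and $Q\setminus\mA$. Call a row or column of $Q$ \emph{mixed} if it meets both sets. There are at most $e$ mixed lines.

If all rows or all columns are mixed, then $e\ge K$, and $\per(\mA)\le e+8K\le9e$. Otherwise there are an unmixed row and an unmixed column. Since rows cross columns, all unmixed lines then lie in the same one of the two sets. Every edge by which the other set leaves $Q$ continues a mixed line, so that set has perimeter at most $3e$.

In both cases, one of $\mA$ and $Q\setminus\mA$ has perimeter at most $9e\le36b$. Since $z(\mA)=z(Q)-z(Q\setminus\mA)$, the claim follows.
\end{proof}

\end{document}
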